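# On local convergence of the convex composite Gauss-Newton method: a proof by nested balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Li and Wang's theorem on the local quadratic convergence of the Gauss-Newton method for minimizing $h\circ F$, where $h$ is any convex function with a nonempty minima set $C$. As in their theorem, $F'$ is Lipschitz continuous near a point with small residual, and the linearization of $F(x)\in C$ is solvable there with an error bound. A ball is attached to each point so that a Gauss-Newton step replaces it by a ball inside it of at most half the radius. Convergence and an explicit Q-quadratic estimate follow without summing a series or constructing a majorizing sequence.

**Key words.** Gauss-Newton method – regular point – nested balls – quadratic convergence

## 1. Introduction

The Gauss-Newton method solves a nonlinear least-squares problem by repeatedly linearizing the map inside the norm. The same idea applies to the convex composite problem

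$$(P)\qquad \min f(x):=h(F(x)),$$

in which $F:R^n\to R^m$ is of class $C^1$ and $h:R^m\to R$ is a convex function whose set $C$ of minima is nonempty. The set $C$ is closed and convex, and every solution of the inclusion

$$F(x)\in C \tag{1}$$

solves (P).

Womersley [11] obtained local quadratic convergence under a strong uniqueness condition. Burke and Ferris [1] allowed $C$ to be any set of weak sharp minima, working near a regular point of (1) with small residual. Li and Wang [6, Theorem 1] then showed that weak sharpness can be dropped. Their proof computes a radius for the initial points from a Lipschitz constant of $F$. It continues with a simultaneous induction on the position of the $k$th iterate and on a doubly exponential bound for the $k$th step, summing these bounds to keep the iterates where the hypotheses hold.

Later, Li and Ng [5] and Ferreira, Gonçalves and Oliveira [3] proved semilocal theorems under more general regularity and smoothness conditions. Their longer arguments compare the iterates with a scalar majorizing sequence. Short arguments for related Newton methods are given by Polyak and Tremba [7] and by Roubal [10, Lemma 3.1 and Theorem 3.2]. These also establish a decay estimate by induction and then sum the step lengths.

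The aim of this note is to prove the theorem of Li and Wang by examining a single step. We attach to each point $x$ a ball centered at $x$ whose radius is a fixed multiple of the distance from $F(x)$ to $C$. Under the hypotheses of the theorem, a step moves the center by at most half the radius and at least halves the radius. The balls are therefore nested. This one fact confines the iterates, produces their limit and bounds the error. The simultaneous induction, the series and the Lipschitz constant of $F$ are no longer needed. The line-search and relaxation variants in [6] are not considered here.

The ingredients have earlier sources. The Taylor estimate for the new residual is the one used in [6]. Nested balls occur in the classical proof of Kantorovich's theorem for equations, see [4]. The inequality that expresses the nesting is of Caristi's type [2], and is related to Pták's nondiscrete induction [8]. Invariant regions, defined through a majorant function, are used in [3], and the error is bounded by a multiple of the residual in [10]. Our contribution is the choice of balls and of a neighborhood that reduces the theorem of [6] to one chain of inequalities.

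Our notation is as follows. Arbitrary norms are fixed on $R^n$ and $R^m$, and matrices carry the induced norm. In either space, $B$ is the closed unit ball and $\operatorname{dist}(y,S)$ is the distance from a point $y$ to a set $S$.

## 2. Preliminaries

Fix $\eta\ge1$ and $\Delta\in(0,+\infty]$, and write $D_\Delta(x)$ for the solution set of

$$\min\{h(F(x)+F'(x)d):\|d\|\le\Delta\}. \tag{2}$$

By a *step at $x$* we mean any $d\in D_\Delta(x)$ with $\|d\|\le\eta\operatorname{dist}(0,D_\Delta(x))$. The method of [1,6] then takes the following form.

**Algorithm 1.** Start from $x^0\in R^n$. For $k=0,1,\dots$, stop if $0\in D_\Delta(x^k)$. Otherwise take a step $d^k$ at $x^k$ and put $x^{k+1}=x^k+d^k$.

When $0\in D_\Delta(x)$, the only step at $x$ is $0$. We may thus regard a run that stops as continuing with zero steps, and it needs no separate treatment.

The theorem of [6] assumes that, for some $\beta>0$, the following two conditions hold at each point $x$ of a ball:

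$$F(x)+F'(x)d\in C\quad\text{for some } d \text{ with } \|d\|\le\Delta, \tag{3}$$

$$\operatorname{dist}(0,D_\Delta(x))\le\beta\operatorname{dist}(F(x),C). \tag{4}$$

Under (3) the optimal value of (2) is $\min h$, so

$$D_\Delta(x)=\{d:\|d\|\le\Delta,\ F(x)+F'(x)d\in C\}. \tag{5}$$

This set is nonempty and closed. It therefore has an element of least norm, and a step at $x$ exists.

The rest of this section shows where (3) and (4) come from. Since they are hypotheses of the convergence theorem, both in [6] and here, its proof uses none of this material.

**Definition 1.** *A point $\bar x$ is regular for* (1) *if $u=0$ is the only vector such that $F'(\bar x)^Tu=0$ and $\langle u,c-F(\bar x)\rangle\le0$ for all $c\in C$.*

The next proposition is due to Burke and Ferris. We include an elementary proof for completeness. Its last paragraph is a convexity argument of Robinson [9].

**Proposition 1** [1]. *Let $\bar x$ be regular for* (1) *and let $\Delta>\operatorname{dist}(0,D_{+\infty}(\bar x))$. Then, for some $\beta>0$, conditions* (3) *and* (4) *hold throughout a neighborhood of $\bar x$.*

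*Proof.* Put $w_x(c,d)=c-F(x)-F'(x)d$, an affine function of $(c,d)$. The convex set $W=w_{\bar x}(C\times R^n)$ has $0$ in its interior. Otherwise some $u\neq0$ would satisfy $\langle u,w\rangle\le0$ for all $w\in W$, which contradicts regularity because $d$ is unrestricted.

In particular $0\in W$, so (5) holds at $\bar x$ with $+\infty$ in place of $\Delta$. Hence there are $\bar c\in C$, $\bar d\in R^n$ and a finite $\rho$ with $w_{\bar x}(\bar c,\bar d)=0$ and $\|\bar d\|<\rho\le\Delta$.

Choose $(c_i,d_i)\in C\times R^n$, $i=0,\dots,m$, so that the points $w_{\bar x}(c_i,d_i)$ are the vertices of a simplex with $0$ in its interior. Replacing each pair by $(1-s)(\bar c,\bar d)+s(c_i,d_i)$, with $s>0$ small, only multiplies this simplex by $s$. So we may assume that all $\|d_i\|\le\rho$. Barycentric coordinates depend continuously on the point and on the vertices. Thus there is $\varepsilon>0$ such that, for all $x$ near $\bar x$, the simplex with vertices $w_x(c_i,d_i)$ contains $\varepsilon B$. For these $x$,

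$$\varepsilon B\subset w_x(C\times\rho B).$$

Fix such an $x$ and let $\sigma=\operatorname{dist}(F(x),C)$. If $\sigma=0$, then $d=0$ gives (3) and (4). Otherwise take $c\in C$ such that $y=w_x(c,0)$ has norm $\sigma$, and take $(c',d')\in C\times\rho B$ with $w_x(c',d')=-\varepsilon y/\sigma$. For $t=\sigma/(\sigma+\varepsilon)$,

$$w_x\big((1-t)c+tc',\,td'\big)=(1-t)y-t\varepsilon y/\sigma=0.$$

So $td'$ satisfies (3), and it lies in $D_\Delta(x)$ by (5). As $\|td'\|\le\rho\sigma/\varepsilon$, (4) holds with $\beta=\rho/\varepsilon$. □

## 3. Quadratic convergence

The following statement contains [6, Theorem 1]. That theorem has the same hypotheses, together with the further requirements that $\bar x$ be regular, that $\bar\delta<\Delta$ and that $\delta<\min\{\bar\delta/2,1\}$.

**Theorem 1.** *Let $\bar x\in R^n$ and $\beta,\bar\delta>0$. Suppose that* (3) *and* (4) *hold at every point of $U=\bar x+\bar\delta B$, and that $F'$ has Lipschitz constant $L$ on $U$. Let $\delta>0$ satisfy*

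a) $\delta\le\bar\delta$,

b) $\operatorname{dist}(F(\bar x),C)<\delta/(2\eta\beta)$,

c) $\theta:=\eta\beta L\delta/2<1$.

*Then $\bar x$ has a neighborhood $M$ such that Algorithm 1 is well defined for every $x^0\in M$, and each sequence it generates from such a point converges to some $x^*$ with $F(x^*)\in C$, hence to a solution of* (P). *Moreover,*

$$\|x^{k+1}-x^*\|\le\frac{\eta\beta L}{(1-\theta)^2}\,\|x^k-x^*\|^2,\qquad k=0,1,\dots. \tag{6}$$

*Proof.* Define

$$r(x)=2\eta\beta\operatorname{dist}(F(x),C),\qquad K(x)=x+r(x)B,\qquad M=\{x: r(x)\le\delta,\ K(x)\subset U\}.$$

Since $r$ is continuous and $r(\bar x)<\delta\le\bar\delta$, the set $M\subset U$ is a neighborhood of $\bar x$.

Let $x\in M$ and let $d$ be any step at $x$; one exists by (3). By (4), $\|d\|\le r(x)/2\le\delta/2$, so the segment $[x,x+d]$ lies in $K(x)\subset U$. By (5), $F(x)+F'(x)d\in C$. Hence

$$
\begin{aligned}
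r(x+d)&\le2\eta\beta\,\|F(x+d)-F(x)-F'(x)d\|\le2\eta\beta\int_0^1Lt\|d\|^2\,\mathrm dt\\
&=\eta\beta L\|d\|^2\le\theta\|d\|\le r(x)/2.
\end{aligned}\tag{7}
$$

Thus $\|d\|+r(x+d)\le r(x)$, that is, $K(x+d)\subset K(x)$. In particular, $x+d\in M$.

For $x^0\in M$, the closed balls $K(x^k)$ are therefore nested, and their radii tend to $0$. Their centers $x^k$ converge to their common point $x^*$, and $r(x^*)=\lim r(x^k)=0$, so $F(x^*)\in C$. Finally, $x^*\in K(x^{k+1})$ and (7) give

$$\|x^{k+1}-x^*\|\le\eta\beta L\|d^k\|^2\le\theta\|d^k\|.$$

The second bound and the triangle inequality yield $(1-\theta)\|d^k\|\le\|x^k-x^*\|$. Substituting this in the first bound proves (6). □

*Remark 1.* The quantitative information in the proof of [6] is retained. That proof starts from a ball around $\bar x$ on which $\|x-\bar x\|\le\delta$ and $r(x)\le\delta$. Since $2\delta<\bar\delta$ is assumed there, this ball lies in $M$. Also, (7) gives

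$$\|d^{k+1}\|\le\tfrac12\eta\beta L\|d^k\|^2\qquad\text{and}\qquad\frac{r(x^{k+1})}{2\delta}\le\Big(\frac{r(x^k)}{2\delta}\Big)^2.$$

As $r(x^0)\le\delta$, it follows that

$$\|d^k\|\le\delta\,(1/2)^{2^k}\qquad\text{and}\qquad\|x^k-x^*\|\le2\delta\,(1/2)^{2^k}.$$

The two bounds on the steps are those in formula (3) of [6].

*Remark 2.* Suppose that $\bar x$ is a regular point with $F(\bar x)\in C$ and that $F'$ is Lipschitz continuous near $\bar x$. Then Proposition 1 applies for every $\Delta\in(0,+\infty]$ and supplies $\beta$ and $\bar\delta$, and conditions a)–c) hold for all small $\delta>0$. The method therefore converges Q-quadratically to a solution of (P) from every point sufficiently close to $\bar x$.
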